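# Hidden Convexity of the Bayesian Cow Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract—We study the Cow Path Problem (CPP) with a known prior: $k$ agents search $m$ paths for one goal and minimize the expected time to find it. Suppose that the goal has finitely many possible locations, all within distance $L$ of the origin, and that no path has probability above $p$. We prove that a convex quadratic program determines the optimal cost up to an additive error $O(pL(k+k^{-1}\log(2/p)))$, and we compute a policy with this error in polynomial time. Both terms are necessary for this program. For one agent and $p=O(1/m)$ the error is $O(L\log m/m)$, although the optimal cost is of order $mL$ whenever the median distance to the goal is of order $L$. In the same regime, every deterministic index policy, including the Whittle index policy, loses a factor of at least $9/8-o(1)$ on some instances.**

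## I. Introduction

In the Cow Path Problem (CPP), agents leave a common origin to look for a goal on one of $m$ disjoint paths. They recognize the goal only on reaching it. Given a prior distribution for its location, the natural objective is the expected search time. The difficulty is deciding where to turn around, because an agent that comes back to a path must walk its explored part again.

Dynamic programming solves the problem in time exponential in $m$. Temple and Frazzoli [23] therefore proposed treating each path separately. They showed that a relaxed CPP is Whittle-indexable, and took this as evidence that the resulting index policy is nearly optimal. Their work leaves two questions. Does an index policy approach optimality when there are many paths? If not, does any tractable decomposition into single paths do so?

We answer the first question negatively and the second positively. For a finitely supported prior, with path probabilities at most $p$ and distances at most $L$, Theorem 3.8 computes in polynomial time a policy whose cost exceeds the optimum by at most

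$$
\mathcal E=pL\left(k-1+\frac{15}{k}\ln\frac{12}{p}\right). \tag{I.1}
$$

Every path chooses its turning points by solving its own shortest-path problem. The paths are coordinated by one common price curve and by the way ties are broken.

Consider, for example, one agent, $p=O(1/m)$, and a median distance of order $L$. An optimal search then takes expected time of order $mL$. Our policy wastes a vanishing fraction of a single walk down one path, and its relative error is $O(\log m/m^2)$. In this regime every deterministic index policy can be worse than optimal by a factor of $9/8-o(1)$ (Theorem 4.1).

The proof compares the policy with a convex relaxation. Theorem 4.2 shows that both terms of Equation I.1, including the logarithm, occur in the gap of that relaxation.

### A. Problem Statement

Path $i$ has possible goal locations at depths $0<z_{i1}<\dots<z_{in_i}=L_i$. Their probabilities $f_{ij}>0$ sum to one over all paths. Let $p_i=\sum_j f_{ij}$, and fix bounds $p\in[\max_i p_i,1]$ and $L\ge\max_i L_i$. The mean depth is $D=\sum_{i,j}f_{ij}z_{ij}$. Corollary 3.10 extends the result to continuous priors with bounded support or exponential tails.

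The $k\le m$ agents start at the origin and move simultaneously at speed at most one. The *cost* is the expected time at which some agent first reaches the goal, and $\mathrm{OPT}$ is its infimum. For $k=1$ this is also the least expected distance travelled. There is exactly one goal, so we do not use the independence relaxation of [23].

Until the search ends, the agents observe only failures. A deterministic policy is therefore a list of $k$ trajectories, and randomization cannot lower the optimal cost.

### B. Excursion representation

An *excursion* $e=(i,j,l)$, with $0\le j<l\le n_i$, is a round trip from the origin to location $l$ of path $i$. It is responsible for locations $j+1,\dots,l$. Its depth, mass, remaining mass and *ratio* are

$$
z_e=z_{il},\qquad w_e=\sum_{j<h\le l}f_{ih},\qquad s_e=\sum_{h>j}f_{ih},\qquad \gamma_e=\frac{2z_e}{w_e}.
$$

A *plan* for path $i$ is a chain of excursions $(i,0,j_1),(i,j_1,j_2),\dots$ that ends at $n_i$.

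The *profile* of $e$ is the function $W_e=w_e\mathbf 1_{[0,\gamma_e)}$ in $L^2(0,\infty)$. For a set $c$ of excursions, put $W_c=\sum_{e\in c}W_e$. Note that

$$
\langle W_e,W_{e'}\rangle=2\min(z_ew_{e'},\,z_{e'}w_e). \tag{I.2}
$$

The next lemma is Smith's rule [22], in the inner-product form of Cole et al. [7].

*Lemma 1.1:* Suppose one agent performs a set $c$ of excursions consecutively at full speed from time zero, starting $e$ at time $t_e$. Then

$$
\sum_{e\in c}w_et_e\ \ge\ \tfrac12\|W_c\|^2-\sum_{e\in c}z_ew_e,
$$

with equality if the ratios are in nondecreasing order.

*Proof:* The left side is the sum of $2z_ew_{e'}$ over pairs in which $e$ precedes $e'$. The right side is the sum of $\langle W_e,W_{e'}\rangle$ over the same pairs. Apply Equation I.2. ■

## II. Indices and Relaxations

Search with a prior goes back to Beck [5] for two paths, and Kella [13] studied it on a star. With finitely many locations it is a minimum latency problem. For one agent, that problem is polynomial on a line [1] and on trees with a bounded number of leaves [14]. Kao and Littman [11] treat two paths with a set of possible priors. Alpern and Lidbetter [2] study when depth-first search is optimal.

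For unbounded $m$, the strongest earlier guarantee we know is the approximation scheme of Sitters for trees [20]. It gives a factor $1+\varepsilon$ in polynomial time for each fixed $\varepsilon$. In the one-agent regime above, this allows an error of order $\varepsilon mL$. Constant factors are known for any number of agents in general metrics [19].

### A. Index policies

*Definition 2.1:* A (deterministic) *index policy* for one agent assigns a number to each unfinished path. The number may depend on $m$, on that path's depths and prior probabilities, on its deepest explored location, and on whether it is *active*, meaning that the agent has just advanced along it. The agent repeatedly moves to the next unexplored location on a path of least index. A tie involving the active path is resolved in its favor.

The Whittle index [25] computed in [23] has this form. Banks and Sundaram [4] showed that switching costs rule out an exactly optimal index for general bandits, which leaves asymptotic optimality open.

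The asymptotic theorem of Weber and Weiss [24] concerns average reward, a fixed fraction of active arms, and a stability condition. It does not cover the CPP. Finite-horizon results such as [26] fix the horizon and the state space of an arm. Here the search grows longer with $m$, and all paths may differ.

### B. Relaxation

For weights $x=(x_e)$ on excursions, define

$$
W_x=\sum_e x_eW_e,\qquad J(x)=D+\frac{\|W_x\|^2}{2k}-\sum_e x_ez_ew_e. \tag{II.1}
$$

We identify a choice $c=(c_1,\dots,c_m)$ of plans with its incidence vector.

*Definition 2.2:* An excursion $e$ on path $i$ is *admissible* if $\gamma_es_e\le 2L_i$. A plan is admissible if all its excursions are. Let $X$ consist of the vectors $x$ whose restriction $x_i$ to each path is a convex combination of admissible plans. The *relaxed cost* is $J^*=\min_{x\in X}J(x)$.

Every excursion ending at $L_i$ is admissible, so $X$ is nonempty. Regard an admissible excursion $(i,j,l)$ as an arc from $j$ to $l$. Then $x\in X$ says that each $x_i$ is a unit flow from $0$ to $n_i$ in an acyclic graph. Thus $J^*$ is the value of a convex quadratic program of polynomial size. For rational data, such programs can be solved exactly in polynomial time [15].

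Convex quadratic relaxations in scheduling were developed by Skutella [21], and the treatment of $k$ in Equation II.1 follows Eastman, Even and Isaacs [8]. Rounding the paths independently, in the manner of [21], gives an error bound of order $L$ for one agent. Equation I.1 requires the rounding errors of different paths to cancel. Shapley–Folkman bounds [3] give cancellation when the coupling has small dimension, but here the dimension is unbounded.

We use the monotonicity of profiles instead, in the spirit of Karmarkar and Karp's work on bin packing [12]; see also [9]. Our rounding is a walk of Beck–Fiala type [6] along directions of small Euclidean error, an idea also used by Larsen [17].

## III. Near-Optimality

We first express $\mathrm{OPT}$ exactly through profiles. We then show that a price curve removes the first-order loss from rounding, and finally bound the second-order loss. Throughout, let

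$$
B(\gamma)=\min(p,\,2L/\gamma),\qquad\text{so that}\qquad \int_0^\infty B^2=4pL,\quad \int_0^\infty B^{3/2}=6L\sqrt p .
$$

### A. Search Costs

A *schedule* is a choice $c$ of plans together with an assignment of their excursions to agents. Let $W^a$ be the total profile assigned to agent $a$. The *value* of the schedule is

$$
D+\frac12\sum_{a=1}^k\|W^a\|^2-\sum_{e\in c}z_ew_e
\;=\;J(c)+\frac12\sum_{a=1}^k\Big\|W^a-\frac{W_c}{k}\Big\|^2. \tag{III.1}
$$

To *execute* a schedule, each agent performs its excursions at full speed in nondecreasing order of ratio.

*Lemma 3.1:* Executing a schedule costs at most its value, and $\mathrm{OPT}$ is the least value of a schedule.

*Proof:* If $e$ is responsible for a location at depth $z$, that location is reached by time $t_e+z$. Lemma 1.1 gives the first claim.

Now take any policy of finite cost. A *sojourn* is a maximal time interval during which a given agent is away from the origin. Assign each location to a sojourn in which it is first reached, and discard the sojourns that receive no location. The depth of a remaining sojourn is that of its deepest assigned location.

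On each path, list the sojourns by starting time, and retain those that are deeper than all their predecessors. The retained depths define a plan. Give each excursion $e$ of this plan to the agent that made the corresponding sojourn, and let $t_e$ be the start of that sojourn.

Suppose $e$ is responsible for a location at depth $z$. Its sojourn is the first in the list to have depth at least $z$. The sojourn to which the location was assigned therefore starts no earlier than $t_e$, and the location is not reached before $t_e+z$. Hence the policy costs at least $D+\sum_e w_et_e$.

Moreover, $t_e$ is at least the sum of $2z_{e'}$ over the same agent's earlier retained sojourns. By Lemma 1.1, the cost is at least the value of this schedule. ■

*Lemma 3.2:* We have $J^*\le\mathrm{OPT}$. The profile of an admissible plan on path $i$ is nonincreasing and at most $\min(p_i,B)$.

*Proof:* By Lemma 3.1 and Equation III.1, some choice $c$ of plans has $J(c)\le\mathrm{OPT}$.

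Consider merging two or more consecutive excursions of a plan into one. Call the merge *safe* if the new ratio is at most each of the old ratios. A safe merge does not increase the nonnegative function $W_c$ at any point, and does not decrease $\sum z_ew_e$. So it does not increase $J$. Perform safe merges until none remains.

The ratios now increase along every plan. Indeed, if $e'$ directly follows $e$ and $\gamma_e\ge\gamma_{e'}$, the merged ratio $2z_{e'}/(w_e+w_{e'})$ is below both. Suppose some remaining $e$ is inadmissible. It is not last in its plan, and merging it with all its successors gives the ratio $2L_i/s_e<\gamma_e$. That merge is safe, a contradiction. Hence $c\in X$ and $J^*\le\mathrm{OPT}$.

The profile of any plan on path $i$ is nonincreasing and at most $p_i$. For an admissible plan and a given $\gamma$, let $e$ be its first excursion with $\gamma_e>\gamma$. The profile at $\gamma$ is at most $s_e\le 2L_i/\gamma_e\le 2L/\gamma$. If there is no such $e$, it is zero. ■

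*Lemma 3.3:* Every choice $c$ of plans extends to a schedule of value at most $J(c)+(k-1)pL$.

*Proof:* For $k=1$ this is Equation III.1. For $k\ge2$, take the excursions in nonincreasing order of ratio, and give each to an agent with the least total mass so far. At every stage, the agents' totals differ by at most the largest mass yet assigned.

The excursions with $\gamma_e>\gamma$ form an initial segment of this order, and each has mass at most $B(\gamma)$. The numbers $W^a(\gamma)$ therefore lie in an interval of length $B(\gamma)$. Their squared deviations from their mean sum to at most $kB(\gamma)^2/4$. The last term of Equation III.1 is thus at most $kpL/2\le(k-1)pL$. ■

### B. Price Scheme

Given $x\in X$, define the *price curve* and the *price* of a plan by

$$
H_x(\gamma)=\frac1k\int_0^\gamma W_x,\qquad \pi_x(c_i)=\sum_{e\in c_i}w_e\big(H_x(\gamma_e)-z_e\big).
$$

Extend $\pi_x$ linearly to mixtures of plans. Since $\langle W_x,W_e\rangle/k=w_eH_x(\gamma_e)$, expanding the square in Equation II.1 gives

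$$
J(c)=J(x)+\sum_{i=1}^m\big(\pi_x(c_i)-\pi_x(x_i)\big)+\frac{\|W_c-W_x\|^2}{2k}. \tag{III.2}
$$

This holds for every choice $c$ of plans, admissible or not, and also for mixtures.

*Lemma 3.4:* All minimizers of $J$ on $X$ have the same price curve. Let $x$ be a minimizer, and write each $x_i$ as a mixture of admissible plans with positive weights. Each of these plans has price $\pi_x(x_i)$, which is the least price of an admissible plan on path $i$.

*Proof:* If two minimizers had different profiles, their midpoint would have smaller $J$.

If an admissible plan had price below $\pi_x(x_i)$, moving $x_i$ slightly toward it would lower $J$, by Equation III.2. So all admissible plans cost at least $\pi_x(x_i)$. Those in the mixture have average price $\pi_x(x_i)$, and hence each has that price. ■

The price curve can be compared with the search contract of [23], which pays a fixed reward $\gamma_0$ for finding the goal. For the curve $H(\gamma)=\min(\gamma,\gamma_0)$, we have $w_eH(\gamma_e)=\min(2z_e,\gamma_0w_e)$. This is the cheaper of making the trip and forfeiting its expected reward. The curve $H_x$ is a nonnegative combination of such curves. A path must therefore choose one set of turning points for a whole range of rewards, with weights that depend on the other paths.

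### C. Rounding

It remains to choose among equally priced plans so that $W_c$ is close to $W_x$. We begin by showing that admissible profiles lie near a space of small dimension.

*Lemma 3.5:* For each integer $d\ge0$ there is a $d$-dimensional subspace $U_d\subset L^2(0,\infty)$ with the following property. The profile $W$ of any admissible plan on any path $i$ is the sum of an element of $U_d$ and a residual $r\ge0$ with

$$
\|r\|^2\le\frac{64}{9}\cdot\frac{L\sqrt{pp_i}}{d+1}.
$$

*Proof:* Choose $0=g_0<g_1<\dots<g_{d+1}=\infty$ so that $B^{3/2}$ has integral $6L\sqrt p/(d+1)$ on each cell $[g_j,g_{j+1})$. Let $U_d$ consist of the functions that are constant on each cell and zero on the last one. On cell $j$, put $r(\gamma)=W(\gamma)-W(g_{j+1})$, where $W(\infty)=0$.

For $0\le b\le a$ with $a>0$, write $\theta=\sqrt{b/a}$. Then

$$
(a-b)^2=a^{3/2}(\sqrt a-\sqrt b)(1-\theta)(1+\theta)^2\le\tfrac{32}{27}\,a^{3/2}(\sqrt a-\sqrt b).
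$$

By Lemma 3.2, it follows that on cell $j$,

$$
r(\gamma)^2\le\tfrac{32}{27}\,B(\gamma)^{3/2}\Big(\sqrt{W(g_j)}-\sqrt{W(g_{j+1})}\Big).
$$

Integrate and sum over $j$. The differences telescope to $\sqrt{W(0)}=\sqrt{p_i}$. ■

Define the decreasing function

$$
\lambda(s)=\frac{60\,pL}{s+2}\,\min\big(1,(sp)^{-1/2}\big),\qquad s>0.
$$

Splitting its integral at $s=1/p$ gives

$$
\int_0^\infty\lambda\ \le\ 60pL\Big(\ln\big(1+\tfrac1{2p}\big)+2\Big)\ \le\ 60pL\ln\frac{12}{p}. \tag{III.3}
$$

*Lemma 3.6:* Take $N\ge1$ distinct paths. On each of them, let $v_i$ be the difference of the profiles of two admissible plans. Some unit vector $u\in\mathbb R^N$ satisfies $\|\sum_i u_iv_i\|^2<0.95\,\lambda(N)$.

*Proof:* Put $d=\lfloor N/2\rfloor$. By Lemma 3.5, $v_i=b_i+r_i$, where $b_i\in U_d$ and $r_i$ is a difference of two nonnegative residuals. Those residuals have a nonnegative inner product, so

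$$
\sum_i\|r_i\|^2\le\frac{128}{9}\cdot\frac{L}{d+1}\sum_i\sqrt{pp_i}\le\frac{128}{9}\cdot\frac{L\min(Np,\sqrt{Np})}{d+1}.
$$

The last step uses $p_i\le p$, $\sum_i p_i\le1$, and the Cauchy–Schwarz inequality.

The vectors $u$ with $\sum_i u_ib_i=0$ form a space of dimension at least $N-d$. Over an orthonormal basis of that space, the values $\|\sum_i u_ir_i\|^2$ sum to at most $\sum_i\|r_i\|^2$. Since $(d+1)(N-d)\ge N(N+2)/4$, one basis vector has

$$
\Big\|\sum_i u_iv_i\Big\|^2\le\frac{512}{9}\cdot\frac{pL}{N+2}\min\big(1,(Np)^{-1/2}\big).
$$

Finally, $512/9<57=0.95\cdot60$. ■

*Lemma 3.7:* Let $x\in X$, with each $x_i$ given as a mixture of admissible plans with positive weights. One can select a plan $c_i$ from each mixture so that

$$
\|W_c-W_x\|^2\le30\,pL\ln(12/p).
$$

For rational data, the selection takes deterministic polynomial time.

*Proof:* We maintain probability vectors $y_i$ on the given plans, starting from the given weights. Let $W_y$ be their total mean profile, and let $|\cdot|$ denote the Euclidean norm. Put

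$$
\Delta=W_y-W_x,\qquad R=\sum_i\big(1-|y_i|^2\big),\qquad \Psi(y)=\|\Delta\|^2+\frac12\int_0^R\lambda .
$$

Suppose that exactly $N\ge1$ paths still have two or more plans of positive weight. Then $0<R\le N$. Pick two such plans on each of these paths, and let $v_i$ be the first profile minus the second. By Lemma 3.6 there is $u\ne0$ such that $v=\sum_i u_iv_i$ satisfies

$$
\|v\|^2\le\lambda(N)|u|^2\le\lambda(R)|u|^2.
$$

Let $\xi$ have entry $u_i$ at the first chosen plan of path $i$, entry $-u_i$ at the second, and zeros elsewhere. Replacing $y$ by $y+t\xi$ changes $\Delta$ by $tv$ and changes $R$ by $-2t\langle y,\xi\rangle-2t^2|u|^2$. The function $R\mapsto\int_0^R\lambda$ is concave. So, as long as the weights stay nonnegative,

$$
\Psi(y+t\xi)-\Psi(y)\le t\big(2\langle\Delta,v\rangle-\lambda(R)\langle y,\xi\rangle\big)+t^2\big(\|v\|^2-\lambda(R)|u|^2\big).
$$

The quadratic term is nonpositive. Choose the sign of $t$ to make the linear term nonpositive, and increase $|t|$ until a positive weight becomes zero.

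This step does not increase $\Psi$, and it removes at least one plan permanently. Repeat it until each path has one plan. Initially $\Delta=0$, so at the end $\|\Delta\|^2\le\frac12\int_0^\infty\lambda$. Equation III.3 gives the stated bound.

For the running time, let $G$ be the Gram matrix of the $v_i$, and take a rational $\lambda'\in[0.95\lambda(N),\lambda(N)]$ of polynomial bit length. The matrix $G-\lambda'I$ has a negative eigenvalue. Symmetric Gaussian elimination therefore finds an integer vector $u\neq0$ with $u^{\mathsf T}Gu\le\lambda'|u|^2$. Its bit length is polynomial and does not depend on the current weights. The sign of $t$ can be decided exactly, because $\lambda(R)^2$ is rational. Each step multiplies a common denominator of the weights by some $|u_i|$, and there are no more steps than given plans. All numbers thus keep polynomial length. ■

*Theorem 3.8:* For every finitely supported instance of the CPP, there is a policy such that

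$$
J^*\ \le\ \mathrm{OPT}\ \le\ \text{cost}\ \le\ J^*+pL\left(k-1+\frac{15}{k}\ln\frac{12}{p}\right).
$$

On every path, the policy uses an admissible plan of least price under the common curve of Lemma 3.4. For rational data, it can be computed in deterministic polynomial time, with $m$ and $k$ part of the input.

*Proof:* The first inequality is Lemma 3.2. Compute a minimizer $x$ of $J$ on $X$. Decompose each flow $x_i$ into at most $n_i^2$ plans, and select $c$ by Lemma 3.7. By Lemma 3.4, the selected plans have least price and the sum in Equation III.2 vanishes. Hence

$$
J(c)\le J^*+\frac{15}{k}\,pL\ln\frac{12}{p}.
$$

Assign the excursions by Lemma 3.3 and execute the schedule. Lemma 3.1 bounds its cost. ■

*Corollary 3.9:* If the goal has depth at least $\ell>0$ with probability at least $1/2$, this policy satisfies

$$
\frac{\text{cost}}{\mathrm{OPT}}\le1+\frac{8L}{\ell}\,p^2\Big(k^2+15\ln\frac{12}{p}\Big).
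$$

*Proof:* By time $t$, the agents can have reached depth $\ell$ on at most $kt/\ell$ paths. Under any policy, the goal is then still unfound with probability at least $1/2-kpt/\ell$. Integrating gives $\mathrm{OPT}\ge\ell/(8kp)$. Divide Equation I.1 by this bound. ■

The next corollary covers the uniform and exponential priors examined in [23].

*Corollary 3.10:* Let $m\ge2$, and consider any prior with path probabilities at most $p$. Let $Z$ be the depth of the goal. Suppose either that $Z\le L$ almost surely, or that $\Pr(Z>z)\le2e^{-z}$ for all $z\ge 0$, in which case set $L=6\ln m$. A discretization with $O(m^2\log m)$ locations per path then yields a policy of cost $\mathrm{OPT}+O(\mathcal E)$.

*Proof:* Put $\delta=m^{-2}$. Use the grid $L(1+\delta)^{-j}$, for $j=0,1,\dots$, stopping at the first point that is at most $\delta L$. It has $n=O(m^2\log m)$ points. Move the goal to the smallest grid point that is at least $\min(Z,L)$.

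The new optimum is at most $(1+\delta)\mathrm{OPT}+2m\delta L$. To see this, first visit the smallest grid point on every path. Then follow a policy for the original prior, dilated by $1+\delta$ in space and time.

Apply Theorem 3.8 to the new instance. The resulting policy reaches an original goal with $Z\le L$ no later than its moved copy. In the bounded case $\mathrm{OPT}\le2mL$, so the total error is at most $\mathcal E+4L/m$.

In the second case, the computed excursions end by time $2mnL$. Afterwards, let one agent sweep all paths to depths $2L,4L,\dots$. It finds a goal with $Z>L$ within a further time $8mZ$. The added cost is at most

$$
\mathbb E\big[(2mnL+8mZ)\mathbf 1_{Z>L}\big]=O(1/m).
$$

Similar sweeps starting from depth one show that $\mathrm{OPT}=O(m)$. The total error is again $\mathcal E+O(L/m)$. In both cases $L/m\le pL\le\mathcal E$. ■

## IV. Examples

### A. Two locations per path

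The price curve depends on the whole instance. The first example shows that an index cannot make up for the lack of this information.

*Theorem 4.1:* For every index policy in the sense of Definition 2.1 and every even $m$, there is a one-agent instance on which

$$
\text{cost}\ge\big(9/8-O(1/m)\big)\,\mathrm{OPT}.
$$

The instance has $L=5$, $p=10/(7m)$, and median depth at least $2$.

*Proof:* Let $m=2N$, and measure probability in units of $1/(7N)$. There are $N$ *main* paths, each with mass $3$ at depth $2$ and mass $2$ at depth $5$. Each of the other $N$ paths has a single location of mass $2$. Its depth is $1/N$ in the first instance and $5$ in the second.

Apart from those of depth $1/N$, the excursions have (depth, mass) equal to $(2,3)$, $(5,2)$ or $(5,5)$. Suppose the plans use these three types $aN$, $bN$ and $hN$ times, up to bounded errors. By Equation I.2, $J=\frac N7Q(a,b,h)+O(1)$, where

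$$
Q(a,b,h)=6a^2+10b^2+25h^2+8ab+20ah+20bh.
$$

The excursions of depth $1/N$ contribute only to the $O(1)$ term. By Lemma 1.1, the index policy costs at least $J$ of the plans it follows. By Lemma 3.1, $\mathrm{OPT}$ is at most $J$ of any plans.

Let $\alpha$ be the index of an untouched main path. Let $\beta$ be the index of an active main path explored to depth $2$. These numbers are the same in both instances.

*Case 1:* $\beta\le\alpha$. By induction, the agent never leaves a path partly explored. Indeed, when it enters a main path, all other unfinished paths are untouched and have index at least $\alpha$, so it continues at depth $2$. In the first instance this gives $Q(0,0,1)=25$. Splitting five ninths of the main paths instead gives $Q(\frac59,\frac59,\frac49)=200/9$. The ratio is $9/8$.

*Case 2:* $\beta>\alpha$. The agent turns at depth $2$ whenever an untouched main path remains, so it splits all but at most one of the main paths. In the second instance this gives $Q(1,2,0)=62$. Splitting none gives $Q(0,1,1)=55$, and $62/55>9/8$. ■

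On these instances the index policy wastes time of order $m$, while the policy of Theorem 3.8 wastes $O(\log m/m)$.

### B. Larger example

We now show that the gap bound of Theorem 3.8 has the right order when $p=O(1/m)$.

*Theorem 4.2:*

(a) Let $k\ge2$, $m\ge k$ and $m\equiv\lfloor k/2\rfloor\pmod k$. Some instance with $p=1/m$ has $\mathrm{OPT}-J^*\ge kpL/9$.

(b) There is an absolute constant $C$ with the following property. For every integer $q\ge1$ and every $k\le 2^q-1$, some instance with $2^q\le m\le C2^q$, $p\le C/m$ and $L\le C$ has

$$
\mathrm{OPT}-J^*\ge\frac{\ln m}{Ckm}.
$$

Part (b) encodes three orderings of the paths that no choice of signs can balance simultaneously. Such obstructions were found by Newman, Neiman and Nikolov [18], and Franks [10] gave a mean-square version for six orderings. We prove the form we need directly with Haar functions.

*Proof of (a):* Give every path a single location, with depth $L$ and probability $1/m$. There is only one choice of plans, and every excursion has the same profile, of squared norm $2pL$. The number of excursions assigned to any agent differs from $m/k$ by at least $1/3$. The last term of Equation III.1 is therefore at least $kpL/9$. ■

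*Proof of (b):* Multiplying all masses by a constant multiplies $\mathrm{OPT}$ and $J^*$ by that constant. We use unnormalized masses until the last step.

*Step 1: A path with two good plans.* Give four locations the masses $4,2,1,1$ and the reference depths

$$
(z_1^0,z_2^0,z_3^0,z_4^0)=(4,\zeta,25,100),\qquad \sqrt{6\zeta}=14+5\sqrt3-10\sqrt2 .
$$

Thus $\zeta\approx12.09$. Name a plan by its turning locations, and let $\rho(c)=\sum_{e\in c}\sqrt{z_ew_e}$. The plans $c^+=\{1,3,4\}$ and $c^-=\{2,4\}$ both have $\rho=14+5\sqrt3<22.7$. To two decimals, the other plans have the following values.

| plan | $\{4\}$ | $\{1,4\}$ | $\{3,4\}$ | $\{1,2,4\}$ | $\{2,3,4\}$ | $\{1,2,3,4\}$ |
|---|---|---|---|---|---|---|
| $\rho$ | 28.28 | 24.00 | 23.23 | 23.06 | 23.52 | 23.92 |

Varying $z_4$ in $[99,101]$ changes the difference between any two plans by less than $0.1$. It gives $\rho(c^+)-\rho(c^-)=(1-\sqrt2)(\sqrt{z_4}-10)$. By continuity, there are absolute constants $\eta,\varepsilon\in(0,1)$ such that the following hold whenever $z_\nu\in[z_\nu^0,z_\nu^0+\eta]$ for $\nu=1,2,3$ and $z_4\in[99,101]$:

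- every plan other than $c^\pm$ has $\rho\ge\rho(c^+)+\varepsilon$;
- $\rho(c^+)-\rho(c^-)$ is at least $\varepsilon$ when $z_4=99$, and at most $-\varepsilon$ when $z_4=101$.

In this range all ratios lie in $[2,202]$. Both $c^+$ and $c^-$ are admissible, since their nonfinal excursions have $\gamma_es_e<70$.

*Step 2: The instance.* Let $N=2^q-1$. For each of the $N$ dyadic intervals $I\subseteq[0,1)$ of length at least $2^{1-q}$, take one path as in Step 1, and call it a *main* path. Let $t_{I1},t_{I2},t_{I3}$ be the left endpoint, midpoint and right endpoint of $I$. Set the first three depths to $z_\nu^0+\eta t_{I\nu}$. The fourth depths will be fixed in Step 3.

By piecewise linear interpolation of a concave function, choose a fixed finite sum

$$
\bar H(\gamma)=\sum_j\beta_j\min(\gamma,g_j),\qquad \beta_j,g_j>0,
$$

that is within $\varepsilon/100$ of $\sqrt{\gamma/2}$ on $[2,202]$. For each $j$, add $KN$ paths that have a single location of mass $\beta_j$ at depth $\beta_jg_j/2$. Here $K$ is a large absolute integer.

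Let $x\in X$ give weight $1/2$ to each of $c^\pm$ on every main path. The added paths contribute $KN\bar H$ to $kH_x$. The main paths contribute a nonnegative amount that is at most $\sum_e 2x_ez_e\le300N$, where the sum is over their excursions. Every plan on a main path has total mass $8$, and $w_e\sqrt{\gamma_e/2}=\sqrt{z_ew_e}$. So each such plan $c_I$ satisfies

$$
\Big|\frac{k\,\pi_x(c_I)}{KN}-\rho(c_I)\Big|\le8\Big(\frac{\varepsilon}{100}+\frac{300}{K}+\frac{101k}{KN}\Big)<\frac\varepsilon4, \tag{IV.1}
$$

because $k\le N$ and $K$ is large.

*Step 3: Exact ties.* On main path $I$, the difference $\pi_x(c^+)-\pi_x(c^-)$ is a continuous function of the vector of fourth depths in $[99,101]^N$. By Equation IV.1, it is positive when coordinate $I$ is $99$ and negative when that coordinate is $101$.

The Poincaré–Miranda theorem [16] states that $N$ continuous functions on an $N$-dimensional box have a common zero if each takes opposite signs on its own pair of opposite faces. Fix the fourth depths at such a zero. On every main path, $c^+$ and $c^-$ now have the same price, and every other plan costs at least $KN\varepsilon/(2k)$ more.

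*Step 4: The second-order loss.* Take any choice $c$ of plans. If some main path uses a plan other than $c^\pm$, Equation III.2 gives $J(c)-J(x)\ge K\varepsilon q/(2k)$, since $N\ge q$.

Otherwise, record the choices by signs $\sigma_I=\pm1$. Then

$$
J(c)-J(x)=\frac{\|V\|^2}{8k},\qquad V=\sum_I\sigma_I\big(W_{c_I^+}-W_{c_I^-}\big).
$$

On a main path with depths $z_1,\dots,z_4$,

$$
W_{c^+}-W_{c^-}=4\,\mathbf 1_{[0,z_1/2)}-6\,\mathbf 1_{[0,z_2/3)}+3\,\mathbf 1_{[0,2z_3/3)}-2\,\mathbf 1_{[0,z_4)}+\mathbf 1_{[0,2z_4)}.
$$

Put $S=\sum_I\sigma_I$ and $F_\nu(t)=\sum_I\sigma_I\mathbf 1\{t<t_{I\nu}\}$. Then $V=-S$ on $[20,90]$, and for $t\in[0,1)$,

$$
\begin{aligned}
V\big((4+\eta t)/2\big)&=4F_1(t)-4S,\\
V\big((\zeta+\eta t)/3\big)&=2S-6F_2(t),\\
V\big(2(25+\eta t)/3\big)&=3F_3(t)-S.
\end{aligned}
$$

Hence $|S|$ and the three norms $\|F_\nu\|_{L^2(0,1)}$ are at most an absolute constant times $\|V\|$.

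On the other hand, $F_1-2F_2+F_3=\sum_I\sigma_I\chi_I$, where $\chi_I$ is $-1$ on the left half of $I$, $+1$ on the right half, and zero elsewhere. These Haar functions are orthogonal. For every choice of signs,

$$
\|F_1-2F_2+F_3\|_{L^2(0,1)}^2=\sum_I|I|=q.
$$

It follows that $\|V\|^2=\Omega(q)$.

Thus every choice of plans has $J(c)\ge J(x)+\Omega(q/k)\ge J^*+\Omega(q/k)$. By Lemma 3.1, the same bound holds for $\mathrm{OPT}$. The number of paths and the total mass are both $\Theta(N)$, with $m\ge2N$. All depths and path masses are bounded by absolute constants. Dividing by the total mass completes the proof. ■

## V. Conclusion

Temple and Frazzoli expected that the Bayesian CPP could be solved well by considering one path at a time. This is correct, provided that the paths share a price curve and break ties jointly. For finitely supported priors with $p=O(1/m)$, we have shown that

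- a polynomial-time policy has additive error $O\big(\frac Lm(k+\frac{\log m}{k})\big)$,
- the gap of the underlying convex program has this order in the worst case, and
- no deterministic index policy is asymptotically optimal for one agent.

The guarantee is weak when a few paths carry most of the probability, or when $L$ is far larger than the typical depth. Theorem 4.2 limits this relaxation and does not exclude a more accurate polynomial-time algorithm. For several agents we have treated elapsed time, and the total distance travelled remains to be studied.

The rounding uses only that profiles are monotone and bounded as in Lemma 3.2. It may therefore be useful in other routing problems where vehicles repeatedly return to a depot.
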